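\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}

\title[Maximal regularity for chemotaxis-consumption models]{Maximal regularity for controlled chemotaxis-consumption models with supercritical signal removal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Chemotaxis, consumption, bilinear control, maximal regularity, supercritical forcing}
\subjclass[2020]{35B65, 35B45, 35K51, 35Q92, 49J20, 92C17}

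\begin{document}

\begin{abstract}
We study the controlled chemotaxis-consumption system
\[
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},\qquad s\ge1,
\]
with no-flux conditions in a bounded $C^{2,1}$ domain of $\mathbb R^N$, $N\ge3$, on a finite time interval. The critical Lebesgue exponent for the control $f$ is $q_*=(N+2)/2$. For $N=3$ and $q>q_*$, Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho showed that a weak solution is strong if both $f$ and $u^s$ belong to $L^q$. We remove the condition on $u$ and allow the negative part of $f$ to be supercritical. Let $q\ge2$, $f\in L^q$ and $f^+\in L^{q_*}$, and let the initial data be bounded and belong to the natural trace space. Then every weak solution, whose component $v$ is bounded by definition, satisfies
\[
\|u^s\|_{L^q}+\|\partial_tv\|_{L^q}+\|D^2v\|_{L^q}\le C\,(1+\|fv\|_{L^q}).
\]
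Here $C$ depends on the solution and the control only through $\|v\|_{L^\infty}$ and $\|f^+\|_{L^{q_*}}$. Weak solutions are unique if $q\ge q_*$, and they exist if $f^+\in L^\sigma$ for some $\sigma>q_*$. As an application we obtain optimal controls, for instance for a quadratic cost and $L^2$ controls with a common upper bound.
\end{abstract}

\maketitle

\section{Introduction}

Many bacteria swim towards higher concentrations of a substance, such as oxygen, which they also use up. Since the work of Keller and Segel \cite{KS}, this behavior has been modeled by systems in which the cells drift along the gradient of a signal while depleting it. The survey \cite{LW} describes the mathematical theory of these systems.

Let $\Omega\subset\mathbb R^N$ be a bounded domain with boundary $\Gamma$, let $T>0$ and put $Q=(0,T)\times\Omega$. We consider a cell density $u$ and a signal concentration $v$ governed by
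\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\qquad u(0)=u^0,\qquad v(0)=v^0.
\end{array}\right.
\end{equation}
Here $s\ge1$, and the control $f$ acts on a subdomain $\Omega_c\subset\Omega$. Its positive part $f^+$ supplies signal and its negative part $f^-$ removes it. We extend $f$ by zero outside $\Omega_c$ and omit the factor $1_{\Omega_c}$ from now on. The equations are invariant under $(u,v,f)\mapsto(\lambda^{2/s}u,v,\lambda^2f)(\lambda^2t,\lambda x)$. Hence the critical space-time exponent for both $u^s$ and $f$ is
\[
q_*=\frac{N+2}{2}.
\]

We first recall what is known for $f=0$. For $s=1$, Tao \cite{Tao} obtained global classical solutions when $v^0$ is small. Tao and Winkler \cite{TW} constructed large, eventually smooth weak solutions in convex three-dimensional domains, and blow-up criteria were given in \cite{JWZ}. Weak solutions for all $s\ge1$ in nonconvex domains were constructed in \cite{CG1}. The large-data regularity problem was recently solved by Shi, Wang and Yang \cite{SWY1,SWY2}. In particular, \cite{SWY2} gives global classical solutions for $s=1$ and smooth data in smooth bounded domains of any dimension.

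For the controlled problem with $N=3$, weak solutions were constructed in \cite{CG2} when $f\in L^q(Q)$ with $q>5/2$. Our starting point is the regularity criterion of Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GC}. It states that such a solution is the unique strong solution, provided that also $u^s\in L^q(Q)$. It bounds the strong norms by an unspecified function $\mathcal K(\|u^s\|_{L^q},\|f\|_{L^q})$. Those authors point out that their method does not reach $q\le5/2$. Their optimal control problem requires the cost to dominate $\|u^s\|_{L^q}$, and the admissible set is assumed to be nonempty. Conditional results of this type are also known for a chemotaxis-fluid model \cite{LV} and for chemorepulsion \cite{GMRV}, in the latter case with $f\in L^{5/2}(0,T;L^{5/2+\varepsilon})$.

The purpose of this paper is to prove an unconditional estimate that is linear in the forcing and holds for every $q\ge2$, in every dimension $N\ge3$. This covers the supercritical range $2\le q<q_*$. In that range the rescaled control need not become small at small scales, so one cannot argue by showing that every point is regular.

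\subsection{Main contributions of the paper}

For $1<p<\infty$ let
\[
X_p=\{w\in L^p(0,T;W^{2,p}(\Omega)):\ \partial_tw\in L^p(Q),\ \dn w|_\Gamma=0\},
\]
and let $Y_p$ be the space of initial values of elements of $X_p$. We norm $Y_p$ by the $X_p$ norm of $e^{t\Delta}w^0$ on $(0,1)$, where $e^{t\Delta}$ is the Neumann heat semigroup. One has $Y_p=W^{2-2/p,p}(\Omega)$ for $p<3$, and a boundary compatibility condition is added for $p\ge3$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$. Our standing hypotheses are
\begin{equation}\label{H}
\begin{array}{c}
N\ge3,\quad \Omega\subset\mathbb R^N\text{ is a bounded domain of class }C^{2,1},\\[2pt]
s\ge1,\quad 2\le q<\infty,\quad 0\le u^0,v^0\in L^\infty(\Omega)\cap Y_q .
\end{array}
\end{equation}
For $q>q_*$ the boundedness of the data follows from $Y_q\subset L^\infty(\Omega)$.

\begin{definition}[Weak solution]\label{def}
Let $f\in L^2(Q)$. A pair $(u,v)$ of nonnegative functions is a weak solution of \eqref{P} if
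\[
v\in L^\infty(Q)\cap L^2(0,T;H^2(\Omega)),\qquad u^s,\ u|\nabla v|\in L^{p_0}(Q)\ \text{ for some }p_0>1,
\]
and, for all $\varphi\in C^{1,2}(\overline Q)$ with $\dn\varphi|_\Gamma=0$ and $\varphi(T)=0$,
\begin{align*}
-\iint_Qu(\partial_t\varphi+\Delta\varphi)&=\int_\Omega u^0\varphi(0)+\iint_Qu\nabla v\cdot\nabla\varphi,\\
-\iint_Qv(\partial_t\varphi+\Delta\varphi)&=\int_\Omega v^0\varphi(0)+\iint_Q(f-u^s)v\varphi .
\end{align*}
\end{definition}

\begin{remark}
No energy inequality is assumed. The weak solutions of \cite{GC} satisfy $v\in L^\infty(Q)\cap L^2(0,T;H^2)$, $u^s\in L^{5/3}(Q)$ and $\nabla v\in L^4(Q)$. They are therefore covered by Definition \ref{def}, with $p_0=20/17$.
\end{remark}

The main result is the following.

\begin{theorem}[Maximal regularity]\label{main}
Assume \eqref{H}, $f\in L^q(Q)$ and $f^+\in L^{q_*}(Q)$. Then every weak solution of \eqref{P} satisfies $u^s\in L^q(Q)$, $v\in X_q$ and
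\begin{equation}\label{CZ}
\|u^s\|_q+\|v\|_{X_q}\le C\,(1+\|fv\|_q).
\end{equation}
The constant $C$ depends only on $\Omega,s,q$ and on upper bounds for $T$, the norms of the data in \eqref{H}, $\|v\|_\infty$ and $\|f^+\|_{q_*}$. Moreover:
\begin{enumerate}
\item $u\in X_{sq/(s+1)}$, provided that $(s,q)\ne(1,2)$;
\item if $q\ge q_*$, then $u\in X_p$ for all $1<p<q$, and $(u,v)$ is the only weak solution;
\item if $q>q_*$, then $u\in X_q$ and
\[
\|u\|_\infty^s\le C(1+\|fv\|_q)^{q/(q-q_*)},\qquad \|u\|_{X_q}\le C(1+\|u\|_\infty)(1+\|fv\|_q).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $N=3$, item (3) is the criterion of \cite{GC} without the hypothesis $u^s\in L^q(Q)$. Item (2) includes the endpoint $q=5/2$, with no sign condition on $f$. For $q<q_*$ the extra assumption concerns $f^+$ only. The estimate \eqref{CZ} can be reversed, because the $v$-equation gives $\|fv\|_q\le C(\|u^s\|_q+\|v\|_{X_q})$.
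\end{remark}

The second result provides solutions and removes $\|v\|_\infty$ from the constant.

\begin{theorem}[Existence]\label{exist}
Assume \eqref{H}, $f\in L^q(Q)$ and $f^+\in L^\sigma(Q)$ for some $\sigma>q_*$. Then \eqref{P} has a weak solution. For every weak solution, $\|v\|_\infty$ is bounded in terms of $\Omega$, $\sigma$, $T$, $\|v^0\|_{L^\infty}$ and $\|f^+\|_\sigma$. In particular, \eqref{CZ} holds with a constant independent of the solution and of $f^-$.
\end{theorem}

\begin{remark}
Existence fails for $\sigma=q_*$. Take $u^0=0$, $v^0=1$, $x_0\in\Omega_c$, a small $\varepsilon>0$, and
\[
f=\frac{1_{\{|x-x_0|^2<T-t<\varepsilon\}}}{(T-t)|\log(T-t)|}\in L^{q_*}(Q).
\]
A weak solution would have $u=0$, by conservation of mass. Hence $v\ge1+\int_0^te^{(t-\tau)\Delta}f\,d\tau$, which is unbounded near $(T,x_0)$ by the lower bound in Lemma \ref{linear}.
\end{remark}

The third result concerns optimal control. Let $\mathcal F\subset L^q((0,T)\times\Omega_c)$ be nonempty, closed and convex. Given $1\le m\le sq$, $u_d\in L^m(Q)$, $v_d\in L^2(Q)$ and $\gamma_u,\gamma_v,\gamma_f\ge0$, put
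\begin{gather*}
J(u,v,f)=\frac{\gamma_u}{m}\|u-u_d\|_m^m+\frac{\gamma_v}{2}\|v-v_d\|_2^2+\frac{\gamma_f}{q}\|f\|_q^q,\\
S_{ad}=\{(u,v,f):\ f\in\mathcal F,\ (u,v)\text{ is a weak solution of \eqref{P}}\}.
\end{gather*}

\begin{theorem}[Existence of an optimal control]\label{control}
Assume \eqref{H}, and that $\gamma_f>0$ or $\mathcal F$ is bounded. If $q\le q_*$, assume also that $\sup_{f\in\mathcal F}\|f^+\|_\sigma<\infty$ for some $\sigma>q_*$. Then $S_{ad}\neq\emptyset$, its elements have the regularity stated in Theorem \ref{main}, and $J$ attains its minimum on $S_{ad}$.
\end{theorem}

\begin{remark}
One may take $\gamma_u=0$. One may also take $q=m=2$, $\gamma_f>0$ and $\mathcal F=\{f\in L^2:f\le f_{\max}\}$ with a constant $f_{\max}$, in any dimension $N\ge3$. We do not prove uniqueness of the state for $2\le q<q_*$, and we do not discuss optimality conditions.
\end{remark}

The proof of Theorem \ref{main} rests on two estimates. The first is a bound, at almost every point where $v\ge\delta$, of the form
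\[
u^s\le C_\delta\big(\Lambda+\Lambda^{1/2}\,\cM(u^s+|\nabla v|^2)^{1/2}\big).
\]
Here $\cM$ is the parabolic maximal operator and $\Lambda$ is essentially $1+\cM(|fv|^2)^{1/2}$. The second estimate says that, for small $\delta$, the Lebesgue norms of $u$ are controlled by those of $u1_{\{v\ge\delta\}}$. Since the first bound is sublinear in the solution, the two together give \eqref{CZ}.

Several ideas come from earlier work. The first estimate is a quantitative form of a mechanism due to Shi, Wang and Yang \cite{SWY1,SWY2}. In their argument the heat kernel shows that $v$ is nearly constant on small backward cylinders, a normalized local entropy inequality excludes concentration where $v>0$, and an $\varepsilon$-regularity criterion concludes. Here we count the exceptional scales, and the forcing is controlled only at the vertex of the cylinders. The energy functional is that of \cite{TW,Win,CG1,GC}. Deriving $L^q$ bounds from maximal functions of the forcing goes back to Caffarelli \cite{Caf}. The second estimate uses a parabolic version of Olsen's inequality \cite{Ols}, proved along the lines of \cite{MW}. To reach all weak solutions we use an optimization over scales in the spirit of Hedberg \cite{Hed}.

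Section \ref{s2} collects the linear tools. Section \ref{s3} proves \eqref{CZ} for $q=2$, together with a local energy inequality. Section \ref{s4} contains the pointwise estimate and the proof of Theorem \ref{main}. Theorems \ref{exist} and \ref{control} are proved in Section \ref{s5}.

\section{Notation and preliminary results}\label{s2}

Put $\widetilde Q=(-1,T)\times\Omega$ and $\kappa=1+2/N$, which is the conjugate exponent of $q_*$. Suprema in time are essential suprema. On $I\times\Omega$, with $I\subset(-1,T)$ an interval, we have the parabolic Sobolev inequality
\begin{equation}\label{sob}
\iint|w|^{2\kappa}\le C\Big(\sup_{t\in I}\int_\Omega|w|^2+\iint|\nabla w|^2\Big)^{\kappa}.
\end{equation}

For points $\xi=(t,x)$ and $\xi'=(\tau,y)$ let $d(\xi,\xi')=\max\{|t-\tau|^{1/2},|x-y|\}$. Functions are extended by zero where they are not defined. We denote by $\cM$ the Hardy--Littlewood maximal operator over $d$-balls of $\mathbb R^{1+N}$, and we set
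\[
I_kg(\xi)=\iint d(\xi,\xi')^{k-N-2}|g(\xi')|\,d\xi',\qquad k=1,2 .
\]
The operator $\cM$ is of weak type $(1,1)$ and is bounded on $L^p$ for $p>1$. The Hardy--Littlewood--Sobolev (HLS) inequality states that $I_k:L^p\to L^P$ is bounded if $p>1$ and $1/P=1/p-k/(N+2)>0$. See \cite{FS} for these facts.

Given $\xi_0=(t_0,x_0)\in Q$, let
\[
\Omega_r=\Omega\cap B_r(x_0),\qquad Q_r=(t_0-r^2,t_0)\times\Omega_r,\qquad 0<r\le r_0 .
\]
We fix $r_0=r_0(\Omega)<1$ so small that each $\Omega_r$ is star-shaped with respect to a ball of radius $r/8$. This is possible because $\Gamma$ is locally a graph of small slope. The mean of $g$ over a set $D$ is $\av gD$, and $\av gr=\av g{Q_r}$.

Let $g$ be supported in $Q_r$ and let $\nu>0$. Then
\begin{gather}
\av{I_kg}{r}\le Cr^k\av{|g|}{r},\label{pot1}\\
\sup_{\rho\le r}\av{I_kg}{\rho}\le C_\nu\sup_{\rho\le r}\,(r/\rho)^{\nu}\rho^k\av{|g|}{\rho}.\label{pot2}
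\end{gather}
The first inequality follows from Fubini's theorem. For the second, note that $\av{d(\cdot,\xi')^{k-N-2}}{\rho}\le Cd(\xi_0,\xi')^{k-N-2}$, so that $\av{I_kg}\rho\le CI_kg(\xi_0)$. Then split $I_kg(\xi_0)$ into dyadic shells.

Let $G(t,x,y)$ be the Neumann heat kernel, with $G=0$ for $t\le0$, and put
\[
\cG g(t,x)=\iint_QG(t-\tau,x,y)g(\tau,y),\qquad \cT\bk(t,x)=\iint_Q\nabla_yG(t-\tau,x,y)\cdot\bk(\tau,y).
\]
We understand the no-flux problem for
\begin{equation}\label{heat}
\partial_tw-\Delta w=g-\nabla\cdot\bk
\end{equation}
by testing with functions that satisfy the Neumann condition, as in Definition \ref{def}. By duality, for integrable data its only integrable solution in $Q$ with initial value $w^0$ is $e^{t\Delta}w^0+\cG g+\cT\bk$.

\begin{lemma}\label{linear}
\textup{(a)} For $0<t\le T+1$ and $i,j\in\{0,1\}$,
\[
t^{(i+j)/2}|\nabla_x^i\nabla_y^jG|+t|\partial_tG|\le Ct^{-N/2}e^{-|x-y|^2/(Ct)},\qquad G\ge C^{-1}t^{-N/2}e^{-C|x-y|^2/t}.
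\]
\textup{(b)} For $1<p<\infty$ one has $\|\cG g\|_{X_p}\le C\|g\|_p$ and $\|\cT\bk\|_p+\|\nabla\cT\bk\|_p\le C\|\bk\|_p$. The constants are bounded for $p$ in compact subsets of $(1,\infty)$.
\end{lemma}

These results are classical. See \cite{EI} for the upper bounds, \cite{CK} for the lower bound, and \cite{DHP,DK} for (b). The bound on the mixed derivative follows from the others by symmetry and the semigroup law. The uniformity in $p$ follows by interpolation.

For each $Q_r$ we fix a cutoff $\zeta\in C^{1,2}([-1,t_0]\times\overline\Omega)$ with values in $[0,1]$ such that
\begin{equation}\label{cut}
\zeta=1\text{ in }Q_{3r/4},\quad \operatorname{supp}\zeta\subset\overline{Q_r},\quad \dn\zeta|_\Gamma=0,\quad r|\nabla\zeta|+r^2|\partial_t\zeta|+r^2|\Delta\zeta|\le C .
\end{equation}
To construct it, note that for a small fixed $c$ the function $e^{cr^2\Delta}1_{\Omega_{7r/8}}$ is at least $3/4$ in $\Omega_{3r/4}$ and at most $1/4$ outside $\Omega_r$. Compose this function with a smooth step and multiply by a cutoff in time. The bounds follow from Lemma \ref{linear}(a).

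\begin{lemma}\label{local}
Let $w,g,\bk\in L^1(\widetilde Q)$ satisfy \eqref{heat} with no flux. For a.e.\ $(t,x)\in Q_{r/2}$,
\begin{equation}\label{rep}
w=R+\iint_{Q_r}\big[G\zeta g+\nabla_y(G\zeta)\cdot\bk\big]\,dy\,d\tau,\qquad |R|+r|\nabla R|\le C\av{|w|}r,
\end{equation}
where $G=G(t-\tau,x,y)$. In particular, a.e.\ in $Q_{r/2}$,
\begin{align}
w&\le C\av{|w|}r+CI_2(g^+1_{Q_r})+CI_1(\bk1_{Q_r}),\label{rep0}\\
|\nabla w|&\le Cr^{-1}\av{|w|}r+CI_1(g1_{Q_r})\qquad\text{if }\bk=0.\label{rep1}
\end{align}
If $D=I\times\Omega_r\subset\widetilde Q$, where $I$ is an interval with $|I|\le r^2$, and $\nabla w\in L^1(D)$, then
\begin{equation}\label{poinc}
\av{|w-\av wD|}{D}\le C\av{r|\nabla w|+r|\bk|+r^2|g|}{D}.
\end{equation}
\end{lemma}

\begin{proof}
Duhamel's formula for $\zeta w$ gives the identity in \eqref{rep} with
\[
R=\iint_{Q_r}w\big[G(\partial_t\zeta+\Delta\zeta)+2\nabla_yG\cdot\nabla\zeta\big].
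\]
We have $|\nabla^i_x\nabla_y^jG|\le Cd^{-N-i-j}$, and the derivatives of $\zeta$ are supported at distance at least $r/4$ from $Q_{r/2}$. This proves \eqref{rep}--\eqref{rep1}.

For \eqref{poinc}, take $0\le\psi\in C_c^\infty(\Omega_r)$ with $\int\psi=1$ and $\psi+r|\nabla\psi|\le Cr^{-N}$. Poincar\'e's inequality in $\Omega_r$ bounds the mean of $|w-\int w\psi\,dx|$ over $D$ by $Cr\av{|\nabla w|}D$. By the equation, the oscillation of $\int w\psi\,dx$ on $I$ is bounded by the right side of \eqref{poinc}.
\end{proof}

The next inequalities are of Gagliardo--Nirenberg and Lions--Villani \cite{LiV} type.

\begin{lemma}\label{GN}
Let $p\ge2$ and $0\le w\in W^{2,p}(\Omega)\cap L^\infty(\Omega)$ with $\dn w|_\Gamma=0$. Then
\[
\|\nabla w\|_{L^{2p}}^2\le(2p+N)\|w\|_{L^\infty}\|D^2w\|_{L^p},\qquad \big\||\nabla w|^2/w\big\|_{L^2(\{w>0\})}\le(2+N)\|D^2w\|_{L^2}.
\]
\end{lemma}

\begin{proof}
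Replacing $w$ by $e^{\tau\Delta}w+\tau$ and using Fatou's lemma as $\tau\to0$, we may assume that $w\in C^2(\overline\Omega)$ is positive. Now apply H\"older's inequality to
\[
\int|\nabla w|^{2p}=-\int w\,\nabla\cdot(|\nabla w|^{2p-2}\nabla w),\qquad \int\frac{|\nabla w|^4}{w^2}=\int\frac1w\nabla\cdot(|\nabla w|^2\nabla w).\qedhere
\]
\end{proof}

\section{Square integrability and local energy inequality}\label{s3}

In this section and the next, $(u,v)$ is a weak solution under the hypotheses of Theorem \ref{main}, and constants have the dependence stated there. We may assume $p_0\le4/3$. By Lemma \ref{linear}, $v\in X_{p_0}$. Set
\[
M=\|v\|_\infty,\quad B=1+\|fv\|_q,\quad \bj=u\nabla v,\quad \bb=v^{-1/4}\nabla v\,1_{\{v>0\}},\quad \tilde u=\cT\bj,\quad h=fv .
\]
Since $\nabla v=0$ a.e.\ on $\{v=0\}$, we have $\bj=uv^{1/4}\bb$. Together with Lemma \ref{GN} this gives
\begin{equation}\label{mild}
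u=e^{t\Delta}u^0+\cT(uv^{1/4}\bb),\qquad \|\bb\|_4^2\le C\|D^2v\|_2 .
\end{equation}

For $-1<t<0$ we put $u=\tilde u=0$, $\bj=0$, $v(t)=e^{|t|\Delta}v^0$ and $h=-2\Delta v$. Then, in $\widetilde Q$ and with no flux,
\begin{equation}\label{ext}
\partial_t\tilde u-\Delta\tilde u=-\nabla\cdot\bj,\qquad \partial_tv-\Delta v=h-u^sv .
\end{equation}
Moreover $|u-\tilde u|\le C$, $0\le v\le M$ and $\|h\|_{L^q(\widetilde Q)}\le CB$. Finally, let
\[
F=u^s+|\nabla v|^2\quad\text{in }\widetilde Q .
\]

\begin{lemma}\label{drift}
For $2\le P<\infty$ one has $\|\cT(w\bb)\|_P\le C_P\|w\|_P$ for all $w\in L^P(Q)$.
\end{lemma}

\begin{proof}
Let $\Phi=\frac43v^{3/2}$, so that $|\nabla\Phi|\le C|\bb|$. Let $\omega\ge0$ be Lipschitz on $\overline Q$. Multiply $\partial_tv-\Delta v\le Mf^+$ by $2(v+\varepsilon)^{1/2}\omega$, integrate and let $\varepsilon\to0$. This gives
\begin{equation}\label{btest}
\iint_Q|\bb|^2\omega\le C\int_\Omega\omega(0)+\iint_Q\big[\Phi\,\partial_t\omega-\nabla\Phi\cdot\nabla\omega+Cf^+\omega\big].
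\end{equation}

\smallskip\noindent\textbf{Case $P=2$.}
Let $\psi$ be a finite sum of Neumann eigenfunctions with coefficients smooth in time. Such functions are dense in $L^2(Q)$. Let $\phi$ solve the Neumann problem $-\partial_t\phi-\Delta\phi=\psi$, $\phi(T)=0$. Then
\[
\|\phi\|_{X_2}+\sup_t\|\nabla\phi(t)\|_{L^2}+\|\nabla\phi\|_{2\kappa}\le C\|\psi\|_2 .
\]
Take $\omega=|\nabla\phi|^2$ in \eqref{btest}. We have $\iint f^+\omega\le\|f^+\|_{q_*}\|\nabla\phi\|_{2\kappa}^2$ and
\[
\iint_Q\Phi\,\partial_t\omega=-2\iint_Q\partial_t\phi\,(\Phi\Delta\phi+\nabla\Phi\cdot\nabla\phi).
\]
Hence $\||\bb||\nabla\phi|\|_2^2\le C\|\psi\|_2^2+C\|\psi\|_2\||\bb||\nabla\phi|\|_2$, and so $\||\bb||\nabla\phi|\|_2\le C\|\psi\|_2$. The claim follows from $\iint\psi\,\cT(w\bb)=\iint w\,\bb\cdot\nabla\phi$.

\smallskip\noindent\textbf{Case $P>2$.}
Take for $\omega$ the square of a standard cutoff. The integral of $f^+$ over a $d$-ball of radius $r$ is at most $Cr^N\|f^+\|_{q_*}$. Thus \eqref{btest} and Young's inequality give
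\begin{equation}\label{morrey}
\iint_{Q\cap\{d(\cdot,\xi)<r\}}|\bb|^2\le Cr^N\qquad\text{for all }\xi\text{ and all }r>0 .
\end{equation}
Consider the dyadic parabolic cubes $K$, of side $\ell_K$ in space and $\ell_K^2$ in time. We restrict to $\ell_K\le\ell_0$, where $\ell_0$ is a power of $2$ larger than the $d$-diameter of $Q$. Let $K^*$ be the set of points within distance $\ell_K$ of $K$, and put $a_K=\ell_K\iint_{K^*\cap Q}|w||\bb|$. Since $|\nabla_yG|\le Cd^{-N-1}$, for $\psi\ge0$ we have
\[
\iint_Q\psi\,|\cT(w\bb)|\le C\sum_Ka_K\av\psi K=C\int_0^\infty\sum_{K:\,\av\psi K>\lambda}a_K\,d\lambda .
\]
The sets $K^*$ of one generation have bounded overlap. Using this, the Cauchy--Schwarz inequality and \eqref{morrey}, we get
\[
\sum_{K'\subset K}a_{K'}\le Ca_K\le C|K|\av{w^2}{K^*}^{1/2}\le C\iint_K\cM(w^2)^{1/2}.
\]
The maximal cubes with $\av\psi K>\lambda$ are disjoint and contained in $\{C\cM\psi>\lambda\}$. Therefore
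\[
\iint_Q\psi\,|\cT(w\bb)|\le C\iint\cM(w^2)^{1/2}\,\cM\psi\le C\|w\|_P\|\psi\|_{P/(P-1)} .\qedhere
\]
\end{proof}

The next lemma expresses that a large density, spread over a whole cylinder, leaves little signal at its vertex.

\begin{lemma}\label{hedberg}
Let $W=r_0^{-2}+\cM((f^+)^{q_*})^{1/q_*}$ and $H=1+\cM(|\bj|+|\nabla\tilde u|)$. Then
\[
uv^{1/4}\le C\big(W^{1/s}+H^{2/(s+2)}\big)\qquad\text{a.e.\ in }Q .
\]
\end{lemma}

\begin{proof}
Fix a Lebesgue point $\xi_0$ of $u,\tilde u,v$ at which $W$ and $H$ are finite, and evaluate $W$ and $H$ there. For a small $\varepsilon\in(0,1/2)$ to be chosen, put
\[
\lambda=u(\xi_0),\qquad Z(r)=\av{v^2}r^{1/2},\qquad \bar r=\varepsilon\min\{\lambda/H,\,W^{-1/2}\}.
\]
We may assume $\lambda\ge1/\varepsilon$, since otherwise the claim is trivial. Until $\varepsilon$ is fixed, constants do not depend on it.

Apply \eqref{poinc} to $\tilde u$ and sum over dyadic radii. For $r\le2\bar r$ this gives $\av{|u-\lambda|}r\le C(1+rH)\le C\varepsilon\lambda$. Hence
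\begin{equation}\label{spread}
|Q_r\cap\{u<\lambda/2\}|\le C\varepsilon|Q_r|\qquad(r\le2\bar r).
\end{equation}
Since $u=0$ for $t<0$, it follows that $Q_{\bar r}\subset Q$ if $\varepsilon$ is small.

Let $r\le\bar r$. Then $\|f^+\|_{L^{q_*}(Q_r)}\le Cr^2W\le C\varepsilon^2$ and $\av{f^+v}r\le CWZ(r)$. Testing the $v$-equation with $\zeta$ gives $r^2\av{u^sv}{r/2}\le CZ(r)$. With \eqref{spread} we obtain
\[
\av v{r/2}\le C\min\{1,\ \varepsilon^{1/2}+\lambda^{-s}r^{-2}\}\,Z(r).
\]
Since $1/2+1/q_*<1$, the HLS inequality gives $\|I_2(f^+v1_{Q_r})\|_{L^2}\le C\varepsilon^2\|v\|_{L^2(Q_r)}$. Thus \eqref{rep0}, applied on $Q_{r/2}$, yields for $0<\theta\le1/4$
\[
Z(\theta r)\le C_1\big[\min\{1,\ \varepsilon^{1/2}+\lambda^{-s}r^{-2}\}+\theta^{-q_*}\varepsilon^2\big]Z(r),
\]
where $C_1\ge2$ is independent of $\theta$. Fix $\theta=1/(2C_1)$, and then fix $\varepsilon$ so small that $C_1(2\varepsilon^{1/2}+\theta^{-q_*}\varepsilon^2)\le\theta^8$. With $\underline r=(\varepsilon\lambda^s)^{-1/2}$ we get
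\begin{equation}\label{Z}
Z(\theta r)\le\theta^{-1}Z(r)\quad(r\le\bar r),\qquad Z(\theta r)\le\theta^8Z(r)\quad(\underline r\le r\le\bar r).
\end{equation}

The first inequality in \eqref{Z} implies $Z(\rho)\le C(r/\rho)Z(r)$ for $\rho\le r\le\bar r$. Hence $\rho^2\av{f^+v}\rho\le C(\rho/r)Z(r)$. Average \eqref{rep0} over $Q_\rho$, use \eqref{pot2} and let $\rho\to0$. We find
\[
v(\xi_0)\le CZ(r)\qquad(r\le\bar r).
\]
If $\underline r\le\bar r$, iterate the second inequality in \eqref{Z} from $\bar r$ down to the first radius $\theta^n\bar r<\underline r$. This gives $v(\xi_0)\le C(\underline r/\bar r)^8$. The same bound is trivial if $\underline r>\bar r$.

Thus $\lambda^s\bar r^2v(\xi_0)^{1/4}\le C$. By the definition of $\bar r$, either $\lambda^sv(\xi_0)^{1/4}\le CW$ or $\lambda^{s+2}v(\xi_0)^{1/4}\le CH^2$. Since $v\le M$ and $s\ge1$, the lemma follows.
\end{proof}

\begin{lemma}\label{L2}
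We have $u^s\in L^2(Q)$, $v\in X_2$ and $\|F\|_{L^2(\widetilde Q)}\le C(1+\|D^2v\|_2)$.
\end{lemma}

\begin{proof}
Since $q_*>2$, the weak type $(1,1)$ of $\cM$ gives $\|W\|_2\le C$. Let $a=2/(s+2)$ and define $1/p_{n+1}=a/p_n+1/4$, starting from $p_0$. The sequence $(p_n)$ is nondecreasing with limit $2sa=4s/(s+2)$. By Lemmas \ref{hedberg} and \ref{linear}(b),
\begin{equation}\label{uv}
\|uv^{1/4}\|_{p/a}\le C(1+\|\bj\|_p^a)\qquad(p_0\le p\le2sa).
\end{equation}
Here $C$ is uniform for $p$ away from $1$. After discarding finitely many indices, for which the next inequality is used only to get finiteness, we may assume $p_n\ge5/4$. By the inequalities of H\"older and Young,
\[
\|\bj\|_{p_{n+1}}\le C\|\bb\|_4(1+\|\bj\|_{p_n}^a)\le\tfrac12\|\bj\|_{p_n}+C(1+\|\bb\|_4)^{1/(1-a)} .
\]
All these norms are finite because $\|\bj\|_{p_0}<\infty$. Letting $n\to\infty$ gives $\|\bj\|_{2sa}\le C(1+\|\bb\|_4)^{1/(1-a)}$.

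Since $a/(1-a)=2/s$, \eqref{uv} yields $\|uv^{1/4}\|_{2s}\le C(1+\|\bb\|_4)^{2/s}$. By \eqref{mild} and Lemma \ref{drift}, $\|u^s\|_2\le C(1+\|D^2v\|_2)$. Lemmas \ref{linear} and \ref{GN} give the remaining assertions.
\end{proof}

This integrability is enough to justify a localized form of the energy inequality of \cite{CG1,GC}.

\begin{lemma}\label{energy}
Let $0<t_0\le T$ and $A\ge1$. Let $\chi\ge0$ be Lipschitz on $[-1,t_0]\times\overline\Omega$ with $\chi(-1,\cdot)=0$, and put $\Theta=A+A(F/A)^{1+1/(N+2)}$. Then, with integrals over $(-1,t_0)\times\Omega$,
\begin{multline*}
\sup_{t<t_0}\int_\Omega F\chi^2+\iint\big(|\nabla u^{s/2}|^2+|D^2v|^2+u^s|\nabla v|^2\big)\chi^2\\
\le CA\sup_{t<t_0}\int_\Omega\chi^2+C\iint h^2\chi^2+C\iint\Theta\,\big(\chi^2+\chi|\partial_t\chi|+|\nabla\chi|^2\big).
\end{multline*}
The constant $C$ does not depend on $A$, $\chi$ or $t_0$.
\end{lemma}

\begin{proof}
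Put $\omega=\chi^2$. We use Green's formula $\int w\Delta\varphi=-\int\nabla w\cdot\nabla\varphi$ for $w\in L^2\cap W^{1,4/3}$ and $\varphi\in H^2\cap W^{1,4}$ with $\dn\varphi|_\Gamma=0$. It follows by approximating $w$ with smooth functions.

\smallskip\noindent\textbf{Step 1: The $u$-equation.}
Let $\eta(u)=u^s/(s-1)$ if $s>1$, and $\eta(u)=u\log(u/A)$ if $s=1$. In both cases $\eta''=su^{s-2}$, $u\eta'-\eta=u^s$, and
\begin{equation}\label{eta}
\eta\ge cu^s-A,\qquad |\eta|+\eta^2u^{-s}+(\eta')^2u^{2-s}\le C\Theta .
\end{equation}
By Lemma \ref{L2}, $\bj\in L^{4/3}(Q)$, and hence $\nabla u\in L^{4/3}(Q)$. Therefore
\begin{equation}\label{ug}
u=e^{t\Delta}u^0+\cG g,\qquad g=-u\Delta v-\nabla u\cdot\nabla v\in L^1(Q).
\end{equation}
Choose $\vartheta_n\in C_c(0,\infty)$ with $0\le\vartheta_n\uparrow1$. Define convex functions $\eta_n\in C^2(\mathbb R)$ by $\eta_n''=\vartheta_n\eta''$, $\eta_n'(1)=\eta'(1)$ and $\eta_n(0)=0$. Each $\eta_n'$ is bounded.

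Approximate $u^0$ and $g$ in $L^1$ by smooth compactly supported functions. By Lemma \ref{linear}(a), the corresponding solutions converge to $u$ in $C([0,T];L^1)\cap L^1(0,T;W^{1,1})$. We apply the chain rule to them and pass to the limit, using Fatou's lemma for the term with $\eta_n''$. After rewriting $\int g\eta_n'(u)\omega$ by Green's formula, we obtain
\begin{multline*}
\Big[\int_\Omega\eta_n(u)\omega\Big]_0^t+\int_0^t\!\!\int_\Omega\eta_n''(u)|\nabla u|^2\omega\\
\le\int_0^t\!\!\int_\Omega\big[\eta_n\partial_t\omega-(u\eta_n'-\eta_n)\,\omega\Delta v+(\eta_n\nabla v-\eta_n'\nabla u)\cdot\nabla\omega\big].
\end{multline*}
Here $0\le u\eta_n'-\eta_n\uparrow u^s$ and $|\eta_n'|\le|\eta'(1)|+|\eta'|$. Also $-C_A(1+u)\le\eta_n\le C_A(1+u^{3s/2})$. The choice $\omega=1$ shows first that $\nabla u^{s/2}\in L^2(Q)$, and so $\nabla u^s\in L^{4/3}(Q)$. Monotone and dominated convergence then give, for a.e.\ $t>0$,
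\begin{multline}\label{Eu}
\int_\Omega(\eta\omega)(t)+\frac4s\int_0^t\!\!\int_\Omega|\nabla u^{s/2}|^2\omega\le C\int_\Omega\omega(0)\\
+\int_0^t\!\!\int_\Omega\big[\omega\nabla u^s\cdot\nabla v+\eta\,\partial_t\omega+\big((u^s+\eta)\nabla v-\eta'\nabla u\big)\cdot\nabla\omega\big].
\end{multline}
We used $\eta(u^0)\le C$, which holds because $A\ge1$. For $t<0$ all terms containing $u$ vanish.

\smallskip\noindent\textbf{Step 2: The $v$-equation.}
Let $\alpha=1/(2s)$ and $z=\sqrt{v+\alpha}$. Then $z$ has $X_2$ regularity on $(-1,T)$, and
\[
\partial_tz-\Delta z-\frac{|\nabla z|^2}{z}=\frac h{2z}-\frac12u^s\Big(z-\frac\alpha z\Big).
\]
We multiply by $-4\nabla\cdot(\omega\nabla z)$ and integrate over $\Omega$. The time derivative gives $2\frac d{dt}\int\omega|\nabla z|^2-2\int\partial_t\omega|\nabla z|^2$.

Put $S=D^2z-\nabla z\otimes\nabla z/z$, and let $\mathrm{II}$ be the second fundamental form of $\Gamma$. Integration by parts gives
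\begin{gather*}
\int\Big(\Delta z+\frac{|\nabla z|^2}z\Big)\nabla\cdot(\omega\nabla z)=\int\omega|S|^2+\int\nabla\omega\cdot D^2z\nabla z+\int_\Gamma\omega\,\mathrm{II}(\nabla z,\nabla z),\\
2\int\omega\frac{|\nabla z|^4}{z^2}=-\int\frac\omega z\big(|\nabla z|^2\operatorname{tr}S+2\nabla z\cdot S\nabla z\big)-\int\frac{|\nabla z|^2}{z}\nabla z\cdot\nabla\omega .
\end{gather*}
The second identity is $\int\nabla\cdot(\omega|\nabla z|^2\nabla z/z)=0$. At a fixed time, both are justified by the approximations $e^{\tau\Delta}z\in C^2(\overline\Omega)$, which keep the pointwise bounds of $z$ and converge in $H^2\cap W^{1,4}$.

The second identity bounds $\int\omega|\nabla z|^4/z^2$, and hence $\int\omega|D^2z|^2$, by $C\int(\omega|S|^2+|\nabla\chi|^2|\nabla z|^2)$. The boundary integral is at most $C\|\omega|\nabla z|^2\|_{W^{1,1}(\Omega)}$ in absolute value. By Young's inequality,
\[
\int\Big(\Delta z+\frac{|\nabla z|^2}z\Big)\nabla\cdot(\omega\nabla z)\ge c\int\omega\big(|D^2z|^2+|\nabla z|^4\big)-C\int(\chi^2+|\nabla\chi|^2)|\nabla z|^2 .
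\]

By Green's formula and $z\ge\sqrt\alpha$, the consumption term on the right side equals
\begin{align*}
-2\int\omega\nabla\Big[u^s\Big(z-\frac\alpha z\Big)\Big]\cdot\nabla z
&\le\int\omega\big[-\nabla u^s\cdot\nabla v-2u^s|\nabla z|^2+4\sqrt\alpha\,|\nabla u^{s/2}|\,u^{s/2}|\nabla z|\big]\\
&\le\int\omega\Big[-\nabla u^s\cdot\nabla v-u^s|\nabla z|^2+\frac2s|\nabla u^{s/2}|^2\Big].
\end{align*}
For any $\varepsilon>0$, the term containing $h$ is at most $\varepsilon\int\omega|D^2z|^2+C_\varepsilon\int(h^2\chi^2+|\nabla\chi|^2|\nabla z|^2)$.

\smallskip\noindent\textbf{Step 3: Conclusion.}
Integrate the result of Step 2 over $(-1,t)$ and add \eqref{Eu}. The terms $\omega\nabla u^s\cdot\nabla v$ cancel. By \eqref{eta}, the term of \eqref{Eu} containing $\nabla\omega$ is at most
\[
\varepsilon\big(u^s|\nabla v|^2+|\nabla u^{s/2}|^2\big)\chi^2+C_\varepsilon\Theta|\nabla\chi|^2 .
\]
Finally, $F\le\Theta$, the quantities $|\nabla z|$ and $|\nabla v|$ are comparable, and $|D^2v|^2\le C(|D^2z|^2+|\nabla z|^4)$. Taking $\varepsilon$ small and using $\eta\ge cu^s-A$ proves the lemma.
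\end{proof}

Take $A=1$, $t_0=T$ and $\chi=\min\{1,1+t\}$ in Lemma \ref{energy}. With Lemma \ref{L2} we get
\[
\|D^2v\|_2^2\le CB^2+C(1+\|D^2v\|_2)^{1+1/(N+2)} .
\]
Hence $\|D^2v\|_2\le CB$. Lemmas \ref{L2} and \ref{linear} now give
\begin{equation}\label{q2}
\|u^s\|_2+\|v\|_{X_2}\le CB ,
\end{equation}
which is \eqref{CZ} when $q=2$.

\section{Maximal regularity}\label{s4}

Define
\[
\Lambda=r_0^{-2}+\cM(h^2)^{1/2}.
\]
In the next three lemmas, $\xi_0\in Q$ is a Lebesgue point of $u$, $\tilde u$ and $v$ at which $\Lambda$ and $\cM F$ are finite. These two functions are evaluated at $\xi_0$, and no constant depends on $\xi_0$. For $0<r\le\Lambda^{-1/2}$ put
\[
A(r)=\Lambda+\av Fr,\qquad E(r)=r^2A(r).
\]

\begin{lemma}\label{RH}
For $r\le\Lambda^{-1/2}$ one has $\av{F^\kappa}{r/2}^{1/\kappa}+r^2\av{u^s|\nabla v|^2}{r/2}\le CA(r)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{energy} with $A=A(r)$ and $\chi=\zeta^2$. Then
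\[
\chi^2+\chi|\partial_t\chi|+|\nabla\chi|^2\le Cr^{-2}\zeta^2,\qquad \iint_{Q_r}h^2\le Cr^{N+2}\Lambda^2\le Cr^NA .
\]
Let $\Xi=\av{(F\zeta^4/A)^\kappa}r^{1/\kappa}$, which is finite because $F\in L^2$. Since $\av{F/A}r\le1$, H\"older's inequality gives
\[
\av{(F/A)^{1+1/(N+2)}\zeta^2}r=\av{(F/A)^{1-1/(2\kappa)}(F\zeta^4/A)^{1/2}}r\le\Xi^{1/2}.
\]
So the right side in Lemma \ref{energy} is at most $Cr^NA(1+\Xi^{1/2})$. Apply \eqref{sob} to $\chi u^{s/2}$ and to $\chi\nabla v$. Since $N\kappa=N+2$, this yields $\Xi\le C(1+\Xi^{1/2})$. Thus $\Xi\le C$, and both bounds follow.
\end{proof}

\begin{lemma}\label{eps}
There is $\varepsilon_0\in(0,1)$ such that $E(r)\le\varepsilon_0$ implies $u(\xi_0)^s\le CA(r)$.
\end{lemma}

\begin{proof}
Write $A=A(r)$ and $E=E(r)\le1$, and let $\gamma=1/(4N)$. For $L\ge1$ we split according to whether $u^s\le LA$. By Lemma \ref{RH},
\begin{align*}
r\av{|\bj|}{r/2}&\le(LA)^{1/s}r\av{|\nabla v|}{r/2}+A^{1/s-1}\big(r^2\av{u^s|\nabla v|^2}{r/2}\big)^{1/2}\av{u^s1_{\{u^s>LA\}}}{r/2}^{1/2}\\
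&\le CA^{1/s}\big(LE^{1/2}+L^{-1/N}\big).
\end{align*}
The choice $L=E^{-1/4}$ gives
\begin{equation}\label{flux}
r\av{|\bj|}{r/2}\le CA(r)^{1/s}E(r)^\gamma .
\end{equation}

Let $g=h-u^sv$. Then $r\av{|g|}{r/2}\le CrA=CA^{1/2}E^{1/2}$. On $Q_{r/2}$ we apply \eqref{rep0} to $\tilde u$, and we apply \eqref{rep1} and \eqref{poinc} to $v-\av v{r/2}$. Almost everywhere in $Q_{r/4}$ we find
\[
u\le CA^{1/s}+CI_1(\bj1_{Q_{r/2}}),\qquad |\nabla v|\le CA^{1/2}+CI_1(g1_{Q_{r/2}}).
\]
By \eqref{pot1}, \eqref{flux} and Chebyshev's inequality, $F\le C_2A$ in $Q_{r/4}$ outside a set of measure at most $CE^\gamma|Q_r|$. On that set we use H\"older's inequality and Lemma \ref{RH}. For $0<\theta\le1/4$ we get
\[
A(\theta r)\le\big(1+C_2+C\theta^{-N-2}E^{\gamma/q_*}\big)A(r),
\]
with constants independent of $\theta$. Fix $\theta$ with $2+C_2\le\theta^{-\gamma}$, and then fix $\varepsilon_0$ with $C\theta^{-N-2}\varepsilon_0^{\gamma/q_*}\le1$. If $E(r)\le\varepsilon_0$, induction gives
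\[
A(\theta^nr)\le\theta^{-n\gamma}A(r),\qquad E(\theta^nr)\le\theta^{n(2-\gamma)}\varepsilon_0\qquad(n\ge0).
\]
Inserting these bounds in \eqref{flux} and using $s\ge1$, we obtain
\[
\rho\av{|\bj|}\rho\le CA(r)^{1/s}(\rho/r)^{\gamma(1-\gamma)}\qquad(\rho\le r/2).
\]
Now average the above bound for $u$ over $Q_\rho$, use \eqref{pot2} and let $\rho\to0$.
\end{proof}

\begin{lemma}[Pointwise estimate]\label{point}
For every $\delta>0$ there is $C_\delta$ such that $v(\xi_0)\ge\delta$ implies
\[
u(\xi_0)^s\le C_\delta\big(\Lambda+(\Lambda\,\cM F)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Constants may depend on $\delta$ from the choice of $\rho$ in Step 1 onwards.

\smallskip\noindent\textbf{Step 1: A sum over scales.}
Put $\mu=|\nabla v|^2+u^sv^2$, so that $(\partial_t-\Delta)v^2=2hv-2\mu$. Apply \eqref{rep} to $v^2$ and average over cylinders shrinking to $\xi_0$. By \eqref{pot2} and Fatou's lemma,
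\begin{equation}\label{dini}
v(\xi_0)^2+2\iint_{Q_{r/2}}G(t_0-\tau,x_0,y)\,\mu\,dy\,d\tau\le C\av{v^2}r+Cr^2\Lambda\qquad(r\le\Lambda^{-1/2}).
\end{equation}
Hence there are $c\in(0,1/2]$ and $\delta_1>0$, depending on $\delta$, such that
\[
\av{v^2}r\ge3\delta_1\qquad\text{for }r\le\rho:=c\Lambda^{-1/2}.
\]
Let $r_j=2^{-j}\rho$ and $E_j=E(r_j)$ for $j\ge0$. For $\beta\in(0,1/2]$ with $\beta M^2\le\delta_1$, define
\[
D_j=Q_{r_j}\cap\{t<t_0-\beta r_j^2\},\qquad a_j=r_j^2\big(\Lambda+\av\mu{D_j}\big).
\]
Then $\av{v^2}{D_j}\ge2\delta_1$. On $D_j$ we have $G(t_0-\tau,x_0,y)\ge c(\beta)r_j^{-N}$, and the overlap of the sets $D_j$ is bounded in terms of $\beta$. So \eqref{dini} with $r=2\rho$ gives
\begin{equation}\label{sum}
\sum_{j\ge0}a_j\le C(\beta).
\end{equation}

\smallskip\noindent\textbf{Step 2: Decay when $a_j$ is small.}
Let $j\ge1$ and $a_j\le1$. By \eqref{poinc}, the mean oscillation of $v^2$ on $D_j$ is at most $Ca_j^{1/2}$. Therefore the complement of $D_j\cap\{v^2\ge\delta_1\}$ in $Q_{r_j}$ has measure at most $C(\beta+a_j^{1/2})|Q_{r_j}|$.

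On $D_j\cap\{v^2\ge\delta_1\}$ we have $F\le C\mu$. On the complement we use H\"older's inequality and Lemma \ref{RH} with $r=r_{j-1}$. This gives
\[
E_j\le Ca_j+C(\beta+a_j^{1/2})^{1/q_*}E_{j-1},
\]
where $C$ does not depend on $\beta$. We can thus fix $\beta$ and $a_*\in(0,1)$ so that
\begin{equation}\label{good}
a_j\le a_*\quad\Longrightarrow\quad E_j\le\frac{\varepsilon_0}2+\frac{E_{j-1}}{32}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Counting scales.}
Let $k\in\{0,1,\dots,\infty\}$ be the first index with $E_k\le\varepsilon_0$. If $1\le j<k$ and $a_j\le a_*$, then \eqref{good} gives $E_j\le E_{j-1}/16$. By \eqref{sum}, at most $C(\beta)/a_*$ indices satisfy $a_j>a_*$. For these we use the trivial bound $E_j\le CE_{j-1}$. Hence
\[
\varepsilon_0<E_j\le C\,16^{-j}E_0\qquad(0\le j<k).
\]
It follows that $k$ is finite and $4^k\le C(1+E_0^{1/2})$. Also $E_0\le C(1+\cM F/\Lambda)$. By Lemma \ref{eps},
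\[
u(\xi_0)^s\le CA(r_k)\le Cr_k^{-2}\le C4^k\Lambda\le C\big(\Lambda+(\Lambda\,\cM F)^{1/2}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\mbox{}

\smallskip\noindent\textbf{Step 1: Estimate \eqref{CZ}.}
By \eqref{q2} we may assume $q>2$, so that $\|\Lambda\|_q\le CB$. Define
\[
\mathcal Sw=\cT\big(w\,v^{1/4}1_{\{v<\delta\}}\bb\big).
\]
By Lemma \ref{drift} and interpolation, $\mathcal S$ has norm at most $C\delta^{1/4}$ on $L^P(Q)$ for all $P\in[2s,qs]$. Fix $\delta$ so that this norm is at most $1/2$. By \eqref{mild},
\[
u-\mathcal Su=e^{t\Delta}u^0+\cT\big(uv^{1/4}1_{\{v\ge\delta\}}\bb\big).
\]
Since $u\in L^{2s}(Q)$, it equals the Neumann series $\sum_n\mathcal S^n$ applied to the right side. Using Lemma \ref{drift} again, we obtain, uniformly for $p\in[2,q]$,
\[
\|u^s\|_p\le C\big(1+\|u^s1_{\{v\ge\delta\}}\|_p\big).
\]
In particular the left side is finite whenever the right side is. Lemmas \ref{linear} and \ref{GN} give, with the same uniformity,
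\begin{equation}\label{Fp}
\|v\|_{X_p}+\|F\|_{L^p(\widetilde Q)}\le C(B+\|u^s\|_p).
\end{equation}

Define $q_0=2$ and $1/q_{n+1}=\frac12(1/q+1/q_n)$, so that $q_n\uparrow q$. Let $x_n=\|F\|_{L^{q_n}(\widetilde Q)}$. Then $x_0<\infty$ by Lemma \ref{L2}. The last two estimates, Lemma \ref{point} and H\"older's inequality give
\[
x_{n+1}\le C\big(B+B^{1/2}x_n^{1/2}\big)\le\tfrac12x_n+CB .
\]
By Fatou's lemma, $\|F\|_{L^q(\widetilde Q)}\le CB$. Together with \eqref{Fp} this proves \eqref{CZ}. It also gives $\|\nabla v\|_{2q}^2\le CB$.

\smallskip\noindent\textbf{Step 2: Regularity of $u$.}
Suppose that $u\in L^P(Q)$ with $sq\le P\le\infty$. By Lemma \ref{GN}, $\nabla e^{t\Delta}u^0\in L^{2q}(Q)$. So Lemma \ref{linear}(b) gives $\|\nabla u\|_\ell\le C(1+\|u\|_PB^{1/2})$, where $1/\ell=1/P+1/(2q)$. From \eqref{ug} we deduce
\begin{equation}\label{uX}
\|u\|_{X_p}\le C(1+\|u\|_P)B\qquad\text{if }\ \frac1p=\frac1P+\frac1q<1 .
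\end{equation}
The choice $P=sq$ proves item (1).

Now let $q\ge q_*$, that is, $2q\ge N+2$. By the HLS inequality, the Volterra operator $w\mapsto\cT(w\nabla v)$ has norm at most $C_P\|\nabla v\|_{2q}$ on $L^P(Q)$ for $2\le P<\infty$. If $q>q_*$, H\"older's inequality gives the same bound for $P=\infty$. Split $(0,T)$ into finitely many intervals on which this operator is a contraction both in $L^2$ and in $L^P$. Solving \eqref{mild} on these intervals in succession shows that $u\in L^P(Q)$. With \eqref{uX}, this gives the regularity in items (2) and (3), and the second estimate in (3).

For the first estimate in (3), apply \eqref{rep0} to $\tilde u$ at all vertices $\xi_0\in Q$. For $r\le r_0$, H\"older's inequality gives
\[
\|u\|_\infty\le C+Cr^{-2q_*/(sq)}B^{1/s}+Cr^{1-q_*/q}B^{1/2}\|u\|_\infty .
\]
Take $r=cB^{-q/(2(q-q_*))}$ with $c$ small. The last term is absorbed, and $\|u\|_\infty^s\le CB^{q/(q-q_*)}$.

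\smallskip\noindent\textbf{Step 3: Uniqueness for $q\ge q_*$.}
Let $(u_1,v_1)$ and $(u_2,v_2)$ be weak solutions that agree on $(0,t_1)$, where $0\le t_1<T$. Both have the regularity proved above. The differences $U=u_1-u_2$ and $V=v_1-v_2$ satisfy
\[
U=\cT(U\nabla v_1+u_2\nabla V),\qquad \partial_tV-\Delta V+(u_1^s-f)V=-(u_1^s-u_2^s)v_2 .
\]
In this step all norms are taken over $(t_1,t_1+\tau)\times\Omega$, and $[V]^2=\sup_t\|V(t)\|_{L^2}^2+\|\nabla V\|_2^2$. Apply the HLS inequality to the first equation. Test the second with $V$ and use \eqref{sob}. This gives
\begin{align*}
\|U\|_2&\le C\|\nabla v_1\|_{N+2}\|U\|_2+C\|u_2\|_{N+2}[V],\\
[V]^2&\le C\|f^+\|_{q_*}[V]^2+C\|(1+u_1+u_2)^{s-1}\|_{N+2}\|U\|_2[V].
\end{align*}
All four coefficients tend to zero with $\tau$, uniformly in $t_1$. Hence $U=V=0$ on an interval of fixed length, and finitely many repetitions cover $(0,T)$. \qed

\section{Proofs of Theorems \ref{exist} and \ref{control}}\label{s5}

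Both proofs use the following compactness property.

\begin{lemma}\label{compact}
Let $(u_n,v_n)$ be weak solutions with controls $f_n\rightharpoonup f$ in $L^q(Q)$ and with initial data converging to $(u^0,v^0)$ in $L^2(\Omega)^2$. Suppose that $\|u_n^s\|_q+\|v_n\|_{X_q}+\|v_n\|_\infty$ is bounded. Then a subsequence converges weakly in $L^{sq}(Q)\times X_q$ to a weak solution with control $f$ and data $(u^0,v^0)$.
\end{lemma}

\begin{proof}
By Lemma \ref{GN}, $u_n\nabla v_n$ is bounded in $L^{4/3}(Q)$. Hence $\cT(u_n\nabla v_n)$ is bounded in $L^{4/3}(0,T;W^{1,4/3})$, and its time derivative is bounded in $L^{4/3}(0,T;(W^{1,4})')$. By the Aubin--Lions lemma \cite{Sim}, along a subsequence $u_n\to u$, $v_n\to v$ and $\nabla v_n\to\nabla v$ almost everywhere. Thus $u_n\nabla v_n\rightharpoonup u\nabla v$ in $L^{4/3}(Q)$ and $u_n^sv_n\rightharpoonup u^sv$ in $L^q(Q)$. Since $v_n\to v$ boundedly, also $f_nv_n\rightharpoonup fv$ in $L^q(Q)$. We can therefore pass to the limit in Definition \ref{def}.
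\end{proof}

\subsection{Proof of Theorem \ref{exist}}
Every weak solution satisfies $v\le\|v^0\|_{L^\infty}+\cG(f^+v)$. For $L>0$, Lemma \ref{linear}(a) and H\"older's inequality give
\[
\|e^{-Lt}v\|_\infty\le\|v^0\|_{L^\infty}+CL^{-(1-q_*/\sigma)}\|f^+\|_\sigma\|e^{-Lt}v\|_\infty .
\]
Taking $L$ large in terms of $\|f^+\|_\sigma$ yields the asserted bound
\begin{equation}\label{M}
\|v\|_\infty\le2e^{LT}\|v^0\|_{L^\infty}.
\end{equation}

For existence, let $f_n=\max\{-n,\min\{f,n\}\}$, and take the data $e^{\Delta/n}u^0$ and $e^{\Delta/n}v^0$. These data belong to every $Y_p$ and are bounded in $L^\infty\cap Y_q$. By Lemma \ref{linear}(a) and the contraction principle, the system
\[
u_n=e^{(t+1/n)\Delta}u^0+\cT(u_n\nabla v_n),\qquad v_n=e^{(t+1/n)\Delta}v^0+\cG\big((f_n-|u_n|^s)v_n\big)
\]
has a local solution with $u_n$, $v_n$ and $\nabla v_n$ bounded. It can be continued as long as these functions remain bounded. Each equation is linear in its own unknown, with bounded coefficients, so testing with the negative parts gives $u_n,v_n\ge0$. By Lemma \ref{linear}(b), $(u_n,v_n)$ is a weak solution on each $(0,T')$ with $T'$ below the maximal existence time.

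Now use \eqref{M} and item (3) of Theorem \ref{main}, with any exponent larger than $q_*$. They bound $u_n$ and $v_n$ independently of $T'$. The formula for $v_n$ then bounds $\nabla v_n$. So $(u_n,v_n)$ exists on $(0,T)$.

Since $|f_n|\le|f|$ and $f_n^+\le f^+$, estimates \eqref{M} and \eqref{CZ} with the given exponent $q$ are uniform in $n$. Lemma \ref{compact} provides a weak solution of \eqref{P}. \qed

\subsection{Proof of Theorem \ref{control}}
If $q>q_*$, put $\sigma=q$. Theorems \ref{main} and \ref{exist} apply to every $f\in\mathcal F$. So $S_{ad}\ne\emptyset$, and its elements have the stated regularity.

Let $(u_n,v_n,f_n)$ be a minimizing sequence. By the hypotheses, $\|f_n\|_q$ and $\|f_n^+\|_\sigma$ are bounded. Then \eqref{M} and \eqref{CZ} bound $\|u_n^s\|_q+\|v_n\|_{X_q}+\|v_n\|_\infty$. The set $\mathcal F$ is weakly closed, so Lemma \ref{compact} gives a subsequence converging weakly in $L^{sq}(Q)\times X_q\times L^q(Q)$ to an element of $S_{ad}$. The functional $J$ is convex and continuous on this space, hence weakly lower semicontinuous. The limit is therefore a minimizer. \qed

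\end{document}
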